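# A Nyquist Bound on the Degrees of Freedom of Local Polynomial Smoothers Under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

The degrees of freedom (DF) of a local polynomial smoother are often approximated by a formula in which the design does not appear. This article asks how far the actual DF can exceed that formula when the design is unrestricted. For the Gaussian kernel, degree $p$, bandwidth $h$, and any design on an interval $\Omega$, the trace of the smoother matrix is shown to be at most $\{p+1+\sqrt{p+1}\,|\Omega|/(\pi h)\}\{1+O(p^{-1/2}\log p)\}$. It follows that the formula gives the worst case over all designs, to first order, as $p\to\infty$ and $|\Omega|/(h\sqrt p)\to\infty$. An arcsine transform of the leverages satisfies the same bound with no remainder. A further explicit bound holds for every $p$, and determines the worst-case coefficient of $|\Omega|/h$ within 14% for $p\le5$. The results extend to varying-coefficient models with a scalar index and arbitrary covariates. As an application, consider curves of band limit $W$ observed in normal noise, with $\log n\ll W\ll\sqrt n$, and the risk at the design points maximized over designs. A Gaussian local polynomial fit is then asymptotically minimax. The Epanechnikov and other multiweight kernels lose a factor of at least $\pi/2$, for any degree and bandwidth chosen independently of the data and the design.

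KEY WORDS: Band-limited function; Gaussian kernel; Leverage; Principal angles; Toda lattice; Varying-coefficient model.

## 1. INTRODUCTION

The traces $\mathrm{tr}(\mathbf S)$ and $\mathrm{tr}(\mathbf S^T\mathbf S)$ of a smoother matrix measure the complexity and the variance of a nonparametric fit (Hastie and Tibshirani 1990; Loader 1999). For local polynomial regression, Zhang (2003) showed that $\mathrm{tr}(\mathbf S_h)$ is asymptotic to $\mathcal K(0)|\Omega|/h$, where $\mathcal K$ is the equivalent kernel and $\Omega$ is the support of the design. She proposed an empirical formula whose simplest version is, apart from a factor $n/(n-1)$ in the second term,

$$\mathrm{tr}(\mathbf S_h)\simeq p+1+\mathcal K(0)|\Omega|/h. \tag{1}$$

McCloud and Parmeter (2021) gave multivariate extensions.

The design density is absent from (1). The derivation nevertheless needs a smooth positive density and many observations in each window, and Zhang's finite-sample upper bound for general designs is just $n$. A user who substitutes (1) into generalized cross-validation may therefore ask whether some design has many more DF than the formula allows.

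For compactly supported kernels it does. Clusters of $p+1$ points placed slightly more than $h$ apart are interpolated, and so yield $p+1$ DF per bandwidth. The covering argument of distribution-free regression theory (Devroye and Wagner 1980) gives a bound of the same order for the Gaussian kernel: cutting $\Omega$ into cells of length $h$ shows that $\mathrm{tr}(\mathbf S_h)\le e^{1/2}(p+1)\lceil|\Omega|/h\rceil$. For that kernel, however, $\mathcal K(0)$ grows only like $\sqrt p$.

The case $p=0$ is understood under other names. There the trace is the spread of Willerton (2015), or the diversity of order 0, and Leinster and Meckes (2016) identified its maximum with the reciprocal of a minimal energy. For high degrees, leverages have been studied extensively under a given reference measure; see Nevai (1986), Erdélyi, Musco, and Musco (2020), and Huang (2026). Those results do not provide uniformity over designs. I know of no earlier design-free bound that grows more slowly than $p$ per bandwidth.

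This article shows that, for the Gaussian kernel, (1) is close to the worst case. The contributions are as follows.

1. An explicit bound of the same form as (1) holds for every design, degree, bandwidth, and sample size. Its slope is of order $\sqrt p$, and it is accompanied by a nearly matching lower bound (Theorem 1).

2. The worst-case slope is $\sqrt{p+1}/\pi+O(\log p)$, which agrees with $\mathcal K(0)$ to first order (Theorem 3). This follows from an exact argument about angles, which also gives a remainder-free inequality for the arcsines of the leverages (Theorem 2). The bounds persist in varying-coefficient models (Theorem 4).

3. The fit reproduces angular frequencies up to about $W=\sqrt{p+1}/h$, so the leading term of the bound is the Nyquist number $W|\Omega|/\pi$. This gives exact asymptotic minimaxity over designs for a class of band-limited curves, which the multiweight kernels cannot attain (Theorem 5).

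The proofs borrow several ideas. Moving a Gaussian window tilts the design exponentially, and such tilting is the solution of the Toda lattice (Flaschka 1974; Moser 1975). Lemma A.2 is an infinitesimal form of the triangle inequality for sums of principal angles (Qiu, Zhang, and Li 2005). The use of a logarithmically small number of intermediate eigenvalues goes back to Landau (1967), and low-rank commutators with resolvents were used for orthogonal polynomial ensembles by Breuer and Duits (2014).

Section 2 treats the nonparametric regression model, and Section 3 the varying-coefficient model. Section 4 gives the application to curve fitting, and Section 5 lists the questions that remain. Conditions and proofs are in the Appendix.

## 2. NONPARAMETRIC REGRESSION MODEL

### 2.1 Worst-Case Degrees of Freedom

Let $Y_i=m(U_i)+\varepsilon_i$, $i=1,\ldots,n$, where $U_1,\ldots,U_n$ are arbitrary points of a bounded interval $\Omega$. Ties are allowed. The fitted value $\hat m_h(U_i)$ is $P(U_i)$, where $P$ minimizes

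$$\sum_{j=1}^n\{Y_j-P(U_j)\}^2K\{(U_j-U_i)/h\}$$

over polynomials of degree at most $p$. Because $K(0)>0$, this value is unique even when $P$ is not. The fitted vector is $\mathbf S_h\mathbf y$. Throughout, write

$$k=p+1,\qquad L=|\Omega|/h .$$

Unless stated otherwise, $K$ is the standard normal density $\phi$. Define

$$\mathcal D_1(k,L)=\sup\mathrm{tr}(\mathbf S_h),\qquad \mathcal D_2(k,L)=\sup\mathrm{tr}(\mathbf S_h^T\mathbf S_h),$$

where the suprema range over all $n$ and all designs. It is known that $\mathrm{tr}(\mathbf S_h^T\mathbf S_h)\le\mathrm{tr}(\mathbf S_h)$ (Zhang 2003); see also (A.1).

Let $H_j$ be the monic Hermite polynomials orthogonal with respect to $\phi$, and put

$$\rho_k(\theta)=\phi(\theta)\sum_{j=0}^{k-1}\frac{H_j(\theta)^2}{j!}.$$

The constant in (1) is $\mathcal K(0)=\rho_k(0)$. For odd $k$,

$$\rho_k(0)=\rho_{k+1}(0)=\frac{k}{2^{k-1}\sqrt{2\pi}}\binom{k-1}{(k-1)/2},$$

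so Stirling's formula gives $\mathcal K(0)=\sqrt k/\pi+O(k^{-1/2})$.

### 2.2 Explicit Bounds for Every Degree

Set

$$\gamma_k=\max_\theta\rho_k(\theta),\qquad c_k=\frac12\left\{\frac{k(k+1)}{2k+1}\right\}^{1/2}.$$

**Theorem 1.** Assume condition (A); see the Appendix. For all $k\ge1$ and $L>0$,

$$\gamma_kL\le\mathcal D_1(k,L)\le k+\tfrac12+c_kL. \tag{2}$$

Moreover, $\gamma_k\ge\mathcal K(0)$, with strict inequality when $p$ is odd.

Table 1 lists the constants. For the local linear smoother, (2) says that every design satisfies

$$\mathrm{tr}(\mathbf S_h)\le2.5+.548\,|\Omega|/h,$$

and that the slope cannot be lowered below $.483$.

*Table 1. Slopes for the pth-Degree Fit With the Gaussian Kernel*

| $p$ | Formula, $\mathcal K(0)$ | Lower, $\gamma_k$ | Upper, $c_k$ | $c_k/\gamma_k$ |
|---|---|---|---|---|
| 0 | .3989 | .3989 | .4082 | 1.02 |
| 1 | .3989 | .4839 | .5477 | 1.13 |
| 2 | .5984 | .5984 | .6547 | 1.09 |
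| 3 | .5984 | .6671 | .7454 | 1.12 |
| 4 | .7480 | .7480 | .8257 | 1.10 |
| 5 | .7480 | .8068 | .8987 | 1.11 |

### 2.3 The Nyquist Bound

As $k\to\infty$, the ratio $c_k/\mathcal K(0)$ tends to $\pi/\sqrt8\approx1.11$. The next two theorems remove this factor.

**Theorem 2.** Assume condition (A). For every design, degree, and bandwidth,

$$\frac2\pi\sum_{i=1}^n\arcsin\mathbf S_h(i,i)\le k+\frac{\sqrt k\,L}{\pi}. \tag{3}$$

Thus a Gaussian smoother cannot nearly interpolate many more than $k+\sqrt kL/\pi$ observations. For small leverages, however, the left side of (3) is only about $(2/\pi)\mathrm{tr}(\mathbf S_h)$. The main result shows that the trace itself obeys the same bound asymptotically. Let $\mathcal D_*(k,L)$ be the supremum of the left side of (3).

**Theorem 3.** Assume condition (A). There is an absolute constant $C$ such that, for every design, degree, and bandwidth,

$$\mathrm{tr}(\mathbf S_h)\le\left(k+\frac{\sqrt k\,L}{\pi}\right)\left\{1+\frac{C\log(k+1)}{\sqrt k}\right\}. \tag{4}$$

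If $k\to\infty$ and $L/\sqrt k\to\infty$, then each of $\mathcal D_1(k,L)$, $\mathcal D_2(k,L)$, and $\mathcal D_*(k,L)$ equals

$$\mathcal K(0)|\Omega|/h\,\{1+o(1)\}. \tag{5}$$

The proof can be outlined as follows. As the window center $t$ moves, the local model traces out a path of subspaces of $\mathbb R^n$. The DF record how much of this subspace passes from the right of $t$ to the left. That amount is measured by a sum of squared sines of principal angles. The sum of the angles themselves changes at a rate whose average is at most $\sqrt k/2$. Most of the angles are close to $0$ or $\pi/2$, where $\sin^2\varphi$ and $2\varphi/\pi$ agree. This produces the constant $(2/\pi)(\sqrt k/2)$.

### 2.4 Comparison With the Empirical Formula

The upper bound in (2) is a formula of Zhang's type, with the intercept raised by $1/2$ and the slope multiplied by $c_k/\mathcal K(0)$. Used in the empirical generalized cross-validation criterion, it costs no more than (1) and never undercounts the trace.

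For odd $p$, the slope in (1) is exceeded by designs with an exponential density; for $p=1$ the excess is at least 21%. These designs vary on the scale of $h$, so there is no conflict with Zhang's limit theorem.

Compactly supported kernels behave differently. Under condition (B), the cluster design gives

$$\mathcal D_1(k,L)\ge\mathcal D_2(k,L)\ge k\lceil L\rceil. \tag{6}$$

For the Epanechnikov kernel with $p=1$, this slope is $8/3$ times $\mathcal K(0)=.75$. For multiweight kernels, $\mathcal K(0)\sim k/\pi$ as $k\to\infty$ (Nevai 1986). The ratio of the slope in (6) to that in (1) therefore tends to $\pi$, whereas the worst-case Gaussian ratio tends to 1.

## 3. VARYING-COEFFICIENT MODEL

Consider the model of Hastie and Tibshirani (1993),

$$Y_i=a_1(U_i)X_{1i}+\cdots+a_d(U_i)X_{di}+\varepsilon_i ,$$

with scalar $U_i\in\Omega$. At $U_i$, each $a_j$ is fitted by a polynomial of degree $p$, using the same kernel weights as before. Let $\widetilde{\mathbf S}_h$ denote the resulting smoother matrix. Zhang (2003) obtained the asymptotic trace $d\mathcal K(0)|\Omega|/h$ under smoothness and nondegeneracy of $E(\mathtt X\mathtt X^T\mid U=u)$. For the worst case, neither assumption is needed.

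**Theorem 4.** Assume condition (A), and let the covariates $X_{ji}$ be arbitrary real numbers. Theorems 1–3 hold for $\widetilde{\mathbf S}_h$, with the bounds in (2)–(4) and the expression (5) multiplied by $d$. Here the suprema also range over the covariates, and $C$ does not depend on $d$.

In particular, if the errors are uncorrelated with variance $\sigma^2$, then the average variance of the fitted values is at most $\sigma^2d(k+\frac12+c_kL)/n$. This holds even for covariates that are collinear or that oscillate rapidly with $U$.

## 4. FITTING BAND-LIMITED CURVES

Return to the model of Section 2, with $\Omega=[0,1]$ and independent $N(0,\sigma^2)$ errors. Let $\mathcal F(W,R)$ consist of the real functions

$$m(u)=\int_{[-W,W]}e^{\mathrm i\omega u}\,\nu(d\omega),$$

where $\nu$ has total variation at most $R$. Define

$$\mathcal R_n(\hat m)=\sup_{U_1,\ldots,U_n\in[0,1]}\ \sup_{m\in\mathcal F(W,R)}\ \frac1n\sum_{i=1}^nE\{\hat m(U_i)-m(U_i)\}^2,\qquad r_n=\frac{\sigma^2W}{\pi n}.$$

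**Theorem 5.** Fix $\sigma,R>0$. Let $W=W_n$ satisfy $W/\log n\to\infty$ and $W^2/n\to0$.

(a) Every sequence of estimators satisfies $\liminf\mathcal R_n/r_n\ge1$.

(b) The Gaussian local polynomial estimator with

$$k=\lceil(W\log n)^{1/2}\rceil,\qquad\epsilon=(6\log n/k)^{1/2},\qquad h=\{(1-\epsilon)k\}^{1/2}/W$$

satisfies $\mathcal R_n/r_n\to1$.

(c) For a fixed kernel satisfying condition (B), and any degrees $p_n$ and bandwidths $h_n$ that depend on neither the design nor the responses, the local polynomial estimator satisfies $\liminf\mathcal R_n/r_n\ge\pi/2$.

Part (a) is standard; constants of this type go back to Ibragimov and Khas'minskii (1982). Parts (b) and (c) are the new statements. For fixed degree and a regular design, the Epanechnikov kernel is optimal (Fan, Gasser, Gijbels, Brockmann, and Engel 1997). In the present setting, its ranking relative to the Gaussian kernel is reversed. The constant $\pi/2$ reflects the familiar rule that polynomials need $\pi$ coefficients per wavelength, rather than 2 (Gottlieb and Orszag 1977).

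## 5. DISCUSSION

For the Gaussian kernel, a formula derived for regular designs turns out to describe the largest DF over all designs, approximately at low degrees and to first order at high degrees. Several questions are left open.

First, the exact worst-case slope is not determined for any fixed $p\ge1$. For $p=0$ and $d=1$ it equals $\mathcal K(0)$, by the theorem of Leinster and Meckes (2016). It is natural to ask whether this remains true for every even $p$. Second, the constant $C$ obtained in (4) is large, so (2) is the bound to use at customary degrees. Third, the results give $\mathrm{tr}(2\mathbf S_h-\mathbf S_h^T\mathbf S_h)\le2\mathcal D_1$ for the third definition of DF, but not its sharp constant. Fourth, the proofs require a scalar smoothing variable, and Theorem 5 concerns the error at the design points only.

## APPENDIX: PROOFS OF MAIN RESULTS

### Condition (A)

The kernel is $K=\phi$, and the points $U_i$ lie in an interval $\Omega$ with $0<|\Omega|<\infty$.

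### Condition (B)

The kernel $K$ is even, nonincreasing on $[0,\infty)$, positive on $[0,1)$, and zero on $(1,\infty)$.

### Preliminaries

Theorems 1–3 are proved for general $d$, which also proves Theorem 4. The smoother matrix is written $\mathbf S$. For lower bounds it suffices to take $d=1$. Indeed, $d$ copies of a design, with the $d$ coordinate vectors as covariates, give a block-diagonal $\mathbf S$ with $d$ equal blocks.

Let $x_i=(U_i-\inf\Omega)/h$, ordered so that $0\le x_1\le\cdots\le x_n\le L$, and put $D=\mathrm{diag}(x_1,\ldots,x_n)$. For $\ell\ge0$, let $V_\ell\subset\mathbb R^n$ be spanned by the vectors

$$D^r(X_{j1},\ldots,X_{jn})^T,\qquad0\le r<\ell,\quad1\le j\le d.$$

Its dimension $N_\ell$ is at most $d\ell$. Let $\Pi_\ell(t)$ be the orthogonal projection onto

$$V_\ell(t)=e^{-(D-t)^2/4}V_\ell=e^{tD/2}e^{-D^2/4}V_\ell .$$

Weighted least squares gives $\mathbf S(i,j)=\Pi_k(x_i)_{ij}\,e^{-(x_j-x_i)^2/4}$. Consequently,

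$$\sum_j\mathbf S(i,j)^2\le\Pi_k(x_i)_{ii}=\mathbf S(i,i), \tag{A.1}$$

and $\mathbf S(i,i)$ is nondecreasing in $k$.

Put $Q_\ell=\Pi_{\ell+1}-\Pi_\ell$. This is a projection of rank at most $d$, and it vanishes for $\ell\ge n$. Because $DV_\ell(t)\subset V_{\ell+1}(t)$,

$$B_\ell:=(I-\Pi_\ell)D\Pi_\ell=Q_\ell DQ_{\ell-1},\qquad\ell\ge1 . \tag{A.2}$$

In particular, $B_\ell$ has rank at most $d$. Write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Frobenius norms, and let $E(y)=\mathrm{diag}\{1(x_i>y)\}$.

**Lemma A.1.** For every $\ell\ge1$,

$$\Pi_\ell'=\tfrac12(B_\ell+B_\ell^T),\qquad\int_{-\infty}^\infty\|B_\ell(t)\|_2^2\,dt\le d\ell L. \tag{A.3}$$

Moreover,

$$\mathrm{tr}(\mathbf S)=N_k+\int_0^L\mathrm{tr}\{E(t)B_k(t)\}\,dt. \tag{A.4}$$

*Proof.* Write $\Pi_\ell=Z(Z^TZ)^{-1}Z^T$ with $Z(t)=e^{tD/2}Z(0)$. Differentiation gives the first formula. Hence $\{\mathrm{tr}(D\Pi_\ell)\}'=\mathrm{tr}(DB_\ell)=\|B_\ell\|_2^2$. The integral bound follows because $0\le\mathrm{tr}(D\Pi_\ell)\le N_\ell L$.

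The function $t\mapsto\mathrm{tr}\{E(t)\Pi_k(t)\}$ equals $N_k$ for $t<0$ and equals 0 for $t\ge L$. Its jumps are downward, occur at the design points, and total $\mathrm{tr}(\mathbf S)$ by (A.1). Between jumps its derivative is $\mathrm{tr}(EB_k)$. This proves (A.4). ∎

By (A.3), the rank bound, and the Cauchy–Schwarz inequality, every interval $I$ of length $|I|\ge L$ satisfies

$$\int_I\|B_\ell(t)\|_1\,dt\le d\sqrt\ell\,|I|. \tag{A.5}$$

### Proof of Theorem 1

*Upper bound.* Let $\alpha=(k+1)/(2k+1)$. By monotonicity in $k$, $\mathrm{tr}(\mathbf S)$ is at most the weighted average of the traces for $k$ and $k+1$, with weights $\alpha$ and $1-\alpha$. Put

$$G=\alpha B_k+(1-\alpha)B_{k+1}^T=Q_kD\{\alpha Q_{k-1}+(1-\alpha)Q_{k+1}\}.$$

Then $G$ has rank at most $d$ and trace 0, and

$$\|G\|_2^2=\alpha^2\|B_k\|_2^2+(1-\alpha)^2\|B_{k+1}\|_2^2 .$$

Because $2E-I$ is an orthogonal matrix,

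$$\mathrm{tr}(EG)=\tfrac12\mathrm{tr}\{(2E-I)G\}\le\tfrac12\|G\|_1\le\tfrac12\sqrt d\,\|G\|_2 .$$

Now (A.4), (A.3), and the Cauchy–Schwarz inequality give

$$\mathrm{tr}(\mathbf S)\le d(k+1-\alpha)+\tfrac12dL\{\alpha^2k+(1-\alpha)^2(k+1)\}^{1/2}\le d(k+\tfrac12+c_kL).$$

*Lower bound.* Take the $x_i$ to be the $(i-.5)/n$ quantiles of the density proportional to $e^{\theta x}$ on $[0,L]$. As $n\to\infty$, the normalized local moment matrices converge uniformly to positive definite limits. Therefore,

$$\mathrm{tr}(\mathbf S)\to\int_0^L\ \sup_{\deg P<k}\frac{P(x)^2e^{\theta x}}{\int_0^LP(y)^2e^{\theta y-(y-x)^2/2}\,dy}\,dx .$$

Extending the inner integral to $\mathbb R$ can only decrease this quantity. The denominator then becomes $\sqrt{2\pi}\,e^{\theta x+\theta^2/2}E\{P(x+\theta+Z)^2\}$, where $Z\sim N(0,1)$. Expanding $P$ in Hermite polynomials shows that the supremum is $\rho_k(\theta)$. Hence $\mathcal D_1\ge\gamma_kL$.

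Finally, the Hermite recurrences give $\rho_k'=-\phi H_kH_{k-1}/(k-1)!$. For even $k$, the numbers $H_k(0)$ and $H_{k-1}'(0)$ have opposite signs. Thus $\rho_k''(0)>0$ and $\gamma_k>\rho_k(0)$. ∎

### Proof of Theorem 2

Fix $\ell$. For an orthogonal projection $E$, let $\lambda_1,\ldots,\lambda_n\in[0,1]$ be the eigenvalues of $\Pi_\ell(t)E\Pi_\ell(t)$, and define

$$\Theta(t,E)=\sum_j\arcsin\sqrt{\lambda_j}\ \in[0,\pi N_\ell/2].$$

**Lemma A.2.** For fixed $E$, the function $\Theta(\cdot,E)$ is locally Lipschitz, and $|\partial_t\Theta|\le\frac12\|B_\ell(t)\|_1$ almost everywhere.

*Proof.* Omit the subscript $\ell$. The symmetric matrix $\Pi E\Pi$ is real analytic in $t$. By Rellich's theorem (Kato 1995, sec. II.6), its eigenvalues $\lambda_j$ and orthonormal eigenvectors $v_j$ can be chosen real analytic. Each $\lambda_j$ is identically 0, is identically 1, or lies in $(0,1)$ outside a discrete set.

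When $0<\lambda_j<1$, we have $\Pi v_j=v_j$ and $\Pi Ev_j=\lambda_jv_j$. It follows that the corresponding vectors

$$u_j=(I-\Pi)Ev_j\big/\sqrt{\lambda_j(1-\lambda_j)}$$

are orthonormal. By (A.3), $\lambda_j'=2v_j^TE\Pi'v_j=v_j^TEBv_j$, and so

$$(\arcsin\sqrt{\lambda_j})'=\tfrac12u_j^TBv_j .$$

For two orthonormal systems, $\sum_j|u_j^TBv_j|\le\|B\|_1$. The derivative bound therefore holds outside a discrete set, and continuity of $\Theta$ completes the proof. ∎

Take $\ell=k$, and let $E_i$ project onto the coordinates $i+1,\ldots,n$. At $t=x_i$, replacing $E_{i-1}$ by $E_i$ subtracts from $\Pi_kE_{i-1}\Pi_k$ a positive semidefinite matrix of rank at most 1 and trace $s=\mathbf S(i,i)$. By interlacing, the eigenvalues move down through nonoverlapping subintervals of $[0,1]$ of total length $s$.

The decrease of $\Theta$ is the integral of $\{4\lambda(1-\lambda)\}^{-1/2}$ over these subintervals. Among sets of measure $s$, this integral is smallest for $[(1-s)/2,(1+s)/2]$, where it equals $\arcsin s$. Because $E_0=I$ and $E_n=0$,

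$$\begin{aligned}\sum_i\arcsin\mathbf S(i,i)&\le\sum_{i=1}^n\{\Theta(x_i,E_{i-1})-\Theta(x_i,E_i)\}\\&=\frac{\pi N_k}2+\sum_{i=1}^{n-1}\{\Theta(x_{i+1},E_i)-\Theta(x_i,E_i)\}.\end{aligned}$$

By Lemma A.2 and (A.5), the last sum is at most $\frac12d\sqrt kL$. This proves (3). ∎

### Proof of Theorem 3

Lemmas A.3 and A.4 bound a version of the trace in which the window centers are slightly displaced. Lemma A.5 shows that a small increase in the degree compensates for the displacement. Lemma A.6 is used for the lower bounds.

Write $T(t,y)=\mathrm{tr}\{E(y)\Pi_\ell(t)\}$ and $\Theta(t,y)=\Theta(t,E(y))$.

**Lemma A.3.** For every $\ell\ge1$,

$$\int_{-1}^L\int_t^{t+1}\Big|T(t,y)-\frac2\pi\Theta(t,y)\Big|\,dy\,dt\le6d(L+1)\log(\ell+1).$$

*Proof.* Omit the subscript $\ell$. For $0\le\varphi\le\pi/4$, both $\sin^2\varphi$ and $2\varphi/\pi$ lie in $[0,\sin\varphi\cos\varphi]$. By symmetry, $|\sin^2\varphi-2\varphi/\pi|\le\sin\varphi\cos\varphi$ on $[0,\pi/2]$. Hence, when $y$ is not a design point,

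$$\Big|T-\frac2\pi\Theta\Big|\le\sum_j\sqrt{\lambda_j(1-\lambda_j)}=\|(I-\Pi)E(y)\Pi\|_1=\tfrac12\|(I-\Pi)\,\mathrm{sgn}(D-y)\,\Pi\|_1 .$$

With $\delta=\ell^{-2}$, decompose

$$\mathrm{sgn}(x)=g(x)+\frac2\pi\int_\delta^\infty\mathrm{Re}\,\frac1{x-\mathrm is}\,ds,\qquad g(x)=\frac2\pi\arctan\frac\delta x .$$

We have $\int g^2\le4\delta$, and so $\int\|g(D-y)\Pi\|_2^2\,dy\le4\delta N_\ell$. Therefore,

$$\int_t^{t+1}\|(I-\Pi)g(D-y)\Pi\|_1\,dy\le\sqrt{N_\ell}\,(4\delta N_\ell)^{1/2}\le2d .$$

Next, put $G_s=(D-y-\mathrm is)^{-1}$. Then $G_s\Pi-\Pi G_s=G_s(B^T-B)G_s$. It follows that $(I-\Pi)G_s\Pi$ has rank at most $2d$, operator norm at most $1/s$, and trace norm at most $2\|B\|_1/s^2$. With $b(t)=1+\|B(t)\|_1/d$,

$$\int_\delta^\infty\|(I-\Pi)G_s\Pi\|_1\,ds\le2d\int_\delta^\infty\min(s^{-1},bs^{-2})\,ds=2d\{1+\log(b\ell^2)\}.$$

The inner integral in the lemma is thus at most $d[2+\log\{b(t)\ell^2\}]$. By Jensen's inequality and (A.5), the average of $\log b$ over $[-1,L]$ is at most $\log(1+\sqrt\ell)$. Finally, $2+\log\{\ell^2(1+\sqrt\ell)\}\le6\log(\ell+1)$. ∎

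**Lemma A.4.** Let $\eta$ be a continuously differentiable probability density on $[0,1]$, with $\eta(0)=\eta(1)=0$ and $|\eta'|\le\Lambda$. Then

$$\sum_i\int_0^1\eta(u)\,\Pi_\ell(x_i-u)_{ii}\,du\le d\ell+\frac1\pi\int_{-1}^L\|B_\ell(t)\|_1\,dt+6\Lambda d(L+1)\log(\ell+1).$$

*Proof.* Extend $\eta$ by zero. Since $\eta(x_i-t)=\int\eta'(y-t)1(y<x_i)\,dy$, the left side equals

$$\int_{-1}^L\int_{\mathbb R}\eta'(y-t)\,T(t,y)\,dy\,dt .$$

By Lemma A.3, replacing $T$ with $(2/\pi)\Theta$ costs at most the last term of the stated bound. For fixed $y$, integration by parts in $t$ and Lemma A.2 give

$$\int_{-1}^L\eta'(y-t)\Theta(t,y)\,dt\le\frac{\pi N_\ell}2\,\eta(y+1)+\frac12\int_{-1}^L\eta(y-t)\|B_\ell(t)\|_1\,dt .$$

Here the boundary term at $t=L$ is nonpositive and has been dropped. Integrate in $y$ and multiply by $2/\pi$. ∎

Now introduce a mixture of degrees. Put

$$A=6\sqrt k,\qquad\beta=2A,\qquad\chi(z)=(1+e^z)^{-1},\qquad f=-\chi' ,$$

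and note that $|f'|\le f$. For $0\le u\le1$, define

$$z_j(u)=\frac{j-k}\beta-\log k-u,\qquad w_\ell(u)=\int_{z_{\ell-1}(u)}^{z_\ell(u)}f(z)\,dz\quad(\ell\ge1),$$

and let $w_0=0$. Then $|w_\ell'|\le w_\ell$ and $\sum_{\ell>j}w_\ell=\chi(z_j)$. Set

$$F_i(u)=\sum_{\ell\ge1}w_\ell(u)\,\Pi_\ell(x_i-u)_{ii}=\sum_{j\ge0}\chi\{z_j(u)\}\,Q_j(x_i-u)_{ii}. \tag{A.6}$$

The last sum is finite. Let $\sigma_{\ell1}(t),\ldots,\sigma_{\ell d}(t)$ be the nonzero singular values of $B_\ell(t)$, padded with zeros, and put

$$\xi_{\ell i}(t)=\Big[\,|(B_\ell)_{ii}|-\tfrac A2\{(Q_\ell)_{ii}+(Q_{\ell-1})_{ii}\}\Big]_+ .$$

**Lemma A.5.** We have $\sum_i\xi_{\ell i}\le\sum_r(\sigma_{\ell r}-A)_+$. Moreover, for $0\le u\le1$,

$$\frac k{k+1}\,\mathbf S(i,i)\le F_i(u)+\sum_{\ell\ge1}\int_0^1w_\ell(v)\,\xi_{\ell i}(x_i-v)\,dv. \tag{A.7}$$

*Proof.* Take a singular value decomposition $B_\ell=\sum_r\sigma_{\ell r}u_rv_r^T$, retaining the nonzero terms. By (A.2), the $u_r$ lie in the range of $Q_\ell$, and the $v_r$ lie in the range of $Q_{\ell-1}$. Thus

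$$|(B_\ell)_{ii}|\le\sum_r\sigma_{\ell r}\frac{u_{ri}^2+v_{ri}^2}2\le\frac A2\{(Q_\ell)_{ii}+(Q_{\ell-1})_{ii}\}+\sum_r(\sigma_{\ell r}-A)_+\frac{u_{ri}^2+v_{ri}^2}2 .$$

Summing the last term over $i$ proves the first assertion.

Differentiate (A.6) and use (A.3). With all matrices evaluated at $x_i-u$,

$$\begin{aligned}F_i'(u)&=\sum_jf(z_j)(Q_j)_{ii}-\sum_\ell w_\ell(B_\ell)_{ii}\\&\ge\sum_j\Big\{f(z_j)-\frac A2(w_j+w_{j+1})\Big\}(Q_j)_{ii}-\sum_\ell w_\ell\,\xi_{\ell i}.\end{aligned}$$

Both $w_j$ and $w_{j+1}$ are at most $e^{1/\beta}f(z_j)/\beta\le f(z_j)/A$, so the first sum on the last line is nonnegative. Also,

$$F_i(0)\ge\chi(-\log k)\,\Pi_k(x_i)_{ii}=\frac k{k+1}\,\mathbf S(i,i).$$

Integration from 0 to $u$ gives (A.7). ∎

*Proof of (4).* Let $\eta(u)=6u(1-u)$ and $\bar w_\ell=\int_0^1\eta w_\ell$. Since $|w_\ell'|\le w_\ell$, we have $w_\ell\le3\bar w_\ell$ on $[0,1]$. The density $\eta w_\ell/\bar w_\ell$ therefore satisfies the assumptions of Lemma A.4 with $\Lambda=23$. Average (A.7) against $\eta$, sum over $i$, and apply Lemma A.4 for each $\ell$. This gives

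$$\frac k{k+1}\mathrm{tr}(\mathbf S)\le\sum_\ell\bar w_\ell\left[d\ell+\int_{-1}^L\sum_{r=1}^d\Big\{\frac{\sigma_{\ell r}}\pi+3(\sigma_{\ell r}-A)_+\Big\}dt+138\,d(L+1)\log(\ell+1)\right].$$

The contribution of large singular values is absorbed by the elementary inequality

$$\frac s\pi+3(s-6\sqrt k)_+\le\frac1{2\pi}\Big(\sqrt k+\frac{s^2}{\sqrt k}\Big),\qquad s\ge0. \tag{A.8}$$

To verify it, put $a=s/\sqrt k-1$. Then (A.8) reads $a^2\ge6\pi(a-5)_+$, which holds because $3\pi<10$. By (A.8) and (A.3), the integral above is at most $d\{\sqrt k(L+1)+\ell L/\sqrt k\}/(2\pi)$.

It remains to average over $\ell$. We have $\sum_\ell\bar w_\ell\le1$. Bounding $\chi(z)$ by 1 for $z\le0$ and by $e^{-z}$ for $z>0$ gives

$$M:=\sum_\ell\ell\,\bar w_\ell\le\max_u\sum_{j\ge0}\chi\{z_j(u)\}\le k+\beta(\log k+2)+2\le k+C_1\sqrt k\log(k+1).$$

By Jensen's inequality, $\sum_\ell\bar w_\ell\log(\ell+1)\le\log(M+1)\le C_2\log(k+1)$. Here and below the $C_j$ are absolute constants. Consequently,

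$$\frac k{k+1}\mathrm{tr}(\mathbf S)\le d\Big\{k+\frac{\sqrt kL}\pi+C_3(\sqrt k+L)\log(k+1)\Big\}.$$

Since $\sqrt k+L\le\pi k^{-1/2}(k+\sqrt kL/\pi)$, this proves (4). ∎

**Lemma A.6.** Let $0<\epsilon<1$. Let $g(u)=\int e^{\mathrm i\omega u}\nu(d\omega)$ be real, where $\nu$ has total variation at most $R$ and is supported on $\{\omega^2\le(1-\epsilon)k\}$. There is a real polynomial $P$ of degree less than $k$ such that $r(u)=\{g(u)-P(u)\}e^{-u^2/4}$ satisfies

$$\sum_{j\in\mathbb Z}\ \sup_{[j,j+1]}r^2\le9R^2k\,e^{-\epsilon^2k/2}. \tag{A.9}$$

*Proof.* By Minkowski's inequality and passage to real parts, it suffices to treat $g(u)=e^{\mathrm i\omega u}$ with a complex polynomial. Truncate the expansion

$$e^{\mathrm i\omega u}=e^{-\omega^2/2}\sum_j(\mathrm i\omega)^jH_j(u)/j!$$

before $j=k$. The normalized functions $\psi_j\propto H_je^{-u^2/4}$ are orthonormal in $L^2(\mathbb R)$ and satisfy $-\psi_j''+u^2\psi_j/4=(j+\frac12)\psi_j$. For $j\ge k$, the coefficient of $\psi_j$ in $r$ has squared modulus $\sqrt{2\pi}\Pr(Z=j)$, where $Z$ is Poisson with mean $\omega^2$.

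On a unit interval, $\sup|r|^2\le\int(2|r|^2+|r'|^2)$. The left side of (A.9) is thus at most $\sqrt{2\pi}\,E\{(Z+\frac52)1(Z\ge k)\}$. Bound the indicator by $(1-\epsilon)^{k-Z}$. The expectation is then at most

$$(k+\tfrac52)\,e^{\epsilon k}(1-\epsilon)^k\le(k+\tfrac52)\,e^{-\epsilon^2k/2},$$

and (A.9) follows. ∎

*Proof of (5).* The upper bounds follow from (3), (4), and (A.1).

For the lower bounds, let $\epsilon=k^{-1/3}$ and $\omega_0=\{(1-\epsilon)k\}^{1/2}$. Take as design the multiples of $\pi/\omega_0$ in $[0,L]$. There are at least $\omega_0L/\pi$ of them, and at most $1+\sqrt k$ lie in any unit interval.

Apply Lemma A.6 to $g(u)=\sin(\omega_0u)/(\omega_0u)$, for which $R=1$. The vector with entries $g(x_j-x_i)e^{-(x_j-x_i)^2/4}$ is the $i$th coordinate vector $e_i$. Hence, uniformly in $i$ and $L$,

$$1-\mathbf S(i,i)=\mathrm{dist}\{e_i,V_k(x_i)\}^2\le9k(1+\sqrt k)\,e^{-k^{1/3}/2}\to0 .$$

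Since $\mathrm{tr}(\mathbf S^T\mathbf S)\ge\sum_i\mathbf S(i,i)^2$, all three suprema are at least $\{1-o(1)\}\sqrt kL/\pi$. ∎

### Proof of (6)

Put $J=\lceil L\rceil$. Because $(J-1)h<|\Omega|$, the interval $\Omega$ contains $J$ clusters of $k$ distinct sites, with different clusters more than $h$ apart. Place observations at any subset of these sites, allowing replicates. Each local fit involves at most $k$ sites and so interpolates their means. Thus $\mathbf S$ is the orthogonal projection that averages replicates, and both traces equal the number of occupied sites. ∎

### Proof of Theorem 5

*Part (a).* Take $U_i=i/n$ and $J=\lfloor W/(2\pi)\rfloor$. For large $n$, the functions $1$, $\sqrt2\cos(2\pi ju)$, and $\sqrt2\sin(2\pi ju)$, $1\le j\le J$, are orthonormal in the empirical norm. Their linear combinations with coefficients bounded by $\tau=R/\{\sqrt2(2J+1)\}$ belong to $\mathcal F(W,R)$.

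Give the coefficients independent priors with density $\tau^{-1}\cos^2\{\pi\theta/(2\tau)\}$ on $[-\tau,\tau]$, whose Fisher information is $\pi^2/\tau^2$. The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk of each coefficient below by the reciprocal of the sum of the sample and prior informations. By Bessel's inequality,

$$\mathcal R_n\ge\frac{2J+1}{n/\sigma^2+\pi^2/\tau^2}=r_n\{1+o(1)\},$$

because $W\to\infty$ and $W^2/n\to0$.

*Part (b).* The stated choices satisfy $k\to\infty$, $k/W\to0$, and $\epsilon\to0$. By (A.1) and (4), the average variance is at most

$$\frac{\sigma^2}n\Big\{k+\frac W{\pi\sqrt{1-\epsilon}}\Big\}\{1+o(1)\}=r_n\{1+o(1)\},$$

uniformly over designs.

For the bias at $U_i$, apply Lemma A.6 to $g(u)=m(U_i+hu)$, and let $\mathbf r$ have entries $r(x_j-x_i)$. The fit reproduces polynomials of degree less than $k$, so the bias is $-e_i^T\{I-\Pi_k(x_i)\}\mathbf r$. Its square is at most

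$$\|\mathbf r\|^2\le9nR^2k\,e^{-\epsilon^2k/2}=9R^2k/n^2=o(r_n).$$

Together with part (a), this proves part (b).

*Part (c).* Fix $0<\delta<1/2$ and put $J=\lceil1/h\rceil$. For each large $n$, one of the following two cases applies.

*Case 1: $kJ\ge(1-\delta)W/2$.* Use the design from the proof of (6), with $\min(n,kJ)$ occupied sites. The variance alone gives

$$\mathcal R_n\ge\sigma^2\min(n,kJ)/n\ge(1-\delta)(\pi/2)\,r_n .$$

*Case 2: $kJ<(1-\delta)W/2$.* Put $\kappa=1-\delta/2$ and $a=\kappa/(2J)$. Then $2a\le\kappa\min(h,1)$ and $1\le k<\kappa Wa$. Let $m(u)=R\sin\{W(u-a)\}$, and let $R\Delta$ be its best uniform approximation error on $[0,2a]$ by polynomials of degree less than $k$.

Bernstein's inequality states that $|P'(s)|\le k(1-s^2)^{-1/2}\max_{[-1,1]}|P|$ for $\deg P\le k$ and $|s|<1$ (DeVore and Lorentz 1993). Apply it to the best approximation, rescaled to $[-1,1]$, and integrate between the points $\pm\tau/(Wa)$, where $0<\tau<1$. This gives

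$$\sin\tau-\Delta\le k(1+\Delta)\arcsin\{\tau/(Wa)\}\le\kappa(1+\Delta)\arcsin\tau .$$

Choosing $\tau$ small shows that $\Delta\ge\Delta_\delta>0$, where $\Delta_\delta$ depends only on $\delta$.

By Chebyshev's alternation theorem, the approximation error takes the values $\pm R\Delta$ alternately at $k+1$ sites $s_0<\cdots<s_k$ in $[0,2a]$. The divided-difference coefficients $b_j=\prod_{l\ne j}(s_j-s_l)^{-1}$ alternate in sign and annihilate polynomials of degree less than $k$. Hence

$$\Big|\sum_jb_jm(s_j)\Big|=R\Delta\sum_j|b_j| .$$

Distribute the $n$ observations as evenly as possible over these sites, with $n_j$ of them at $s_j$. Choose $i$ to maximize $|b_i|$. In the local fit at $s_i$, the site weights $\mu_j=n_jK\{(s_j-s_i)/h\}$ differ by a factor of at most $\Gamma=2K(0)/K(\kappa)$. The residual space of this fit is one-dimensional, spanned by the vector $(b_j/\mu_j)_j$. The absolute bias at $s_i$ is therefore

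$$\frac{|b_i|}{\mu_i}\cdot\frac{|\sum_jb_jm(s_j)|}{\sum_jb_j^2/\mu_j}\ge\frac{R\Delta_\delta}\Gamma .$$

This site carries a fraction at least $1/\{2(k+1)\}\ge1/(2W)$ of the observations. Thus $\mathcal R_n/r_n$ is at least a positive constant times $n/W^2$, which tends to infinity.

Combining the two cases and letting $\delta\to0$ completes the proof. ∎

## REFERENCES

Breuer, J., and Duits, M. (2014), "The Nevai Condition and a Local Law of Large Numbers for Orthogonal Polynomial Ensembles," *Advances in Mathematics*, 265, 441–484.

DeVore, R. A., and Lorentz, G. G. (1993), *Constructive Approximation*, Berlin: Springer-Verlag.

Devroye, L. P., and Wagner, T. J. (1980), "Distribution-Free Consistency Results in Nonparametric Discrimination and Regression Function Estimation," *The Annals of Statistics*, 8, 231–239.

Erdélyi, T., Musco, C., and Musco, C. (2020), "Fourier Sparse Leverage Scores and Approximate Kernel Learning," arXiv:2006.07340.

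Fan, J., Gasser, T., Gijbels, I., Brockmann, M., and Engel, J. (1997), "Local Polynomial Regression: Optimal Kernels and Asymptotic Minimax Efficiency," *Annals of the Institute of Statistical Mathematics*, 49, 79–99.

Flaschka, H. (1974), "The Toda Lattice. II. Existence of Integrals," *Physical Review B*, 9, 1924–1925.

Gill, R. D., and Levit, B. Y. (1995), "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, 1, 59–79.

Gottlieb, D., and Orszag, S. A. (1977), *Numerical Analysis of Spectral Methods: Theory and Applications*, Philadelphia: SIAM.

Hastie, T. J., and Tibshirani, R. J. (1990), *Generalized Additive Models*, London: Chapman & Hall.

——— (1993), "Varying-Coefficient Models," *Journal of the Royal Statistical Society*, Ser. B, 55, 757–796.

Huang, X. (2026), "Polynomial Spaces Are Locally Paley–Wiener: Spectral Geometry and Sampling Redundancy," arXiv:2611.25844.

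Ibragimov, I. A., and Khas'minskii, R. Z. (1982), "Estimation of Distribution Density Belonging to a Class of Entire Functions," *Theory of Probability and Its Applications*, 27, 551–562.

Kato, T. (1995), *Perturbation Theory for Linear Operators*, Berlin: Springer-Verlag.

Landau, H. J. (1967), "Necessary Density Conditions for Sampling and Interpolation of Certain Entire Functions," *Acta Mathematica*, 117, 37–52.

Leinster, T., and Meckes, M. W. (2016), "Maximizing Diversity in Biology and Beyond," *Entropy*, 18, 88.

Loader, C. (1999), *Local Regression and Likelihood*, New York: Springer-Verlag.

McCloud, N., and Parmeter, C. F. (2021), "Calculating Degrees of Freedom in Multivariate Local Polynomial Regression," *Journal of Statistical Planning and Inference*, 210, 141–160.

Moser, J. (1975), "Finitely Many Mass Points on the Line Under the Influence of an Exponential Potential: An Integrable System," in *Dynamical Systems, Theory and Applications*, Berlin: Springer-Verlag, pp. 467–497.

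Nevai, P. (1986), "Géza Freud, Orthogonal Polynomials and Christoffel Functions: A Case Study," *Journal of Approximation Theory*, 48, 3–167.

Qiu, L., Zhang, Y., and Li, C.-K. (2005), "Unitarily Invariant Metrics on the Grassmann Space," *SIAM Journal on Matrix Analysis and Applications*, 27, 507–531.

Willerton, S. (2015), "Spread: A Measure of the Size of Metric Spaces," *International Journal of Computational Geometry and Applications*, 25, 207–225.

Zhang, C. (2003), "Calibrating the Degrees of Freedom for Automatic Data Smoothing and Effective Curve Checking," *Journal of the American Statistical Association*, 98, 609–628.
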